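# Inexact Newton-Type Method with Adaptive Recombination of Past Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lazy second-order methods keep one Hessian for several iterations and then discard it. We analyze a randomized method for non-convex composite problems in $\mathbb R^n$ with Lipschitz Hessian that stores past Hessians and forms new approximations as linear combinations of them. Suppose that the Hessians on the initial level set lie within Frobenius distance $\tilde O(\sqrt\varepsilon)$ of an affine space of matrices of dimension $q$. The method needs the Lipschitz constant and noise-free evaluations, but neither the space nor $q$. Apart from an additive term $\tilde O(nq)$, it finds an $\varepsilon$-critical point with an expected $O(q^{1/6}\varepsilon^{-3/2})$ gradient evaluations for smooth problems and $O(q^{1/4}\varepsilon^{-3/2})$ for composite ones. The best known general bounds have the factors $n^{1/3}$ and $n^{1/2}$, and the method retains them on every objective. If $q=O(n)$, a derivative-free implementation needs $O(n\varepsilon^{-3/2})+\tilde O(n^3)$ function values in expectation. A recent lower bound implies that the exponent $1/6$ is optimal over a wide range of $q$.

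**keywords:** Lazy Hessians; Cubic regularization; Matrix probing; Evaluation complexity; Non-convex optimization

**AMS subject classifications:** 49M15, 65K05, 65Y20, 90C26, 90C56.

## 1 Introduction

We consider the problem

$$\min_{x\in Q}\ F(x):=f(x)+\psi(x),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is twice continuously differentiable, $\psi$ is a known proper closed convex function, and $Q=\mathrm{Dom}(\psi)$. Two assumptions hold throughout:

**(A1)** $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$;

**(A2)** $F\ge F^\star>-\infty$ on $Q$.

For a starting point $x_0\in Q$ and a tolerance $\varepsilon>0$, put

$$N:=1+\sqrt L\,(F(x_0)-F^\star)\,\varepsilon^{-3/2},\qquad \Lambda:=\log(2nN),\qquad \alpha:=\begin{cases}1/3,&\psi=0,\\ 1/2,&\text{otherwise.}\end{cases}$$

Cubic regularization [18] reaches an $\varepsilon$-critical point in $O(N)$ iterations, but a finite-difference Hessian costs about $n$ gradients. Reusing each Hessian for $m\approx n$ iterations gives a total of $O(n+n^{1/2}N)$ gradients [10, 11]. When $\psi=0$, acceleration lowers this to $O(n+n^{1/3}N)$ [1, 5].

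Filho and Gonçalves [12] let $m$ vary during the run and observe a gain in their experiments. Their bound, however, is smallest when $m$ is constant. Moreover, Wu et al. [20] show that no method improves on $n^{1/3}$ in the worst case. A provable gain from adaptive reuse must therefore come from some property of the objective.

In this work, we identify such a property and exploit it without being told that it holds. It is the dimension of the set of Hessians:

**(A3)** there are $q\ge1$, $\omega\ge0$, a symmetric matrix $A^\star$ and a linear space $\mathcal L$ of symmetric matrices with $\dim\mathcal L\le q$ such that
$$\operatorname{dist}(\nabla^2f(x)-A^\star,\mathcal L)\le\omega\qquad\text{whenever }F(x)\le F(x_0).$$

Distances between matrices are in the Frobenius norm. Every $f$ satisfies (A3) with $q=n(n+1)/2$ and $\omega=0$. A sum of $O(n)$ functions, each depending on a bounded number of arbitrary linear forms, satisfies it with $q=O(n)$ and $\omega=0$.

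Our method keeps a memory of full Hessians. At a new point, it fits a linear combination of them to a few measurements of the current Hessian. It reuses the fit for a number of steps that is computed from the memory. After a failure it may compute a full Hessian, which it stores only if the memory does not explain it.

The expected numbers of evaluations are as follows, up to absolute constants. In the first two rows, $c$ is an absolute constant.

| Oracle | Under (A1)–(A2) | Under (A1)–(A3) | Condition on $\omega$ |
|---|---|---|---|
| Values and gradients | $n+n^\alpha N$ | $nq\Lambda+q^{\alpha/2}N$ | $\omega\le c\sqrt{L\varepsilon/\Lambda}$ |
| Values only | $n^2+n^{1+\alpha}N$ | $n^2q\Lambda+n(1+q/n)^\alpha N$ | $\omega\le c\sqrt{L\varepsilon/\Lambda}$ |
| Values, gradients, Hessian–vector products | $n+n^\alpha N$ | $nq+\kappa^\alpha N$ | $\omega=0$ |

Here $\kappa\le\sqrt{2q}$ is the least number of products that identify every member of $\mathcal L$ when $\mathcal L$ is known. In the last row, at most $q+1$ full Hessians are formed, however small $\varepsilon$ is. Within each row, one algorithm satisfies both bounds, and it does so for all admissible $q$ and $\mathcal L$ at once. The second column matches the best known bounds. The third is smaller when $q\ll n^2$ and $N\gg n^{1-\alpha}q\Lambda$.

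**Previous related works.** Cheap Hessian estimation is classical when the sparsity pattern [7, 19] or a partially separable decomposition [13] is supplied. Sparsity in the given coordinates can also be exploited when the pattern is unknown [3]. In contrast, (A3) with $\omega=0$ is invariant under linear changes of variables, and no description of the structure is supplied.

Recovering a matrix in a *known* linear family from products is called matrix probing [6, 14]. Amsel et al. [2] showed by a covering argument that $\tilde O(\sqrt q)$ products give a near-best approximation. We prove a version without logarithmic factors that uses only linear algebra. Its deflation step follows Hutch++ [16].

Approximating matrices from snapshots is common in model reduction [17], and determinant arguments like the one in Lemma 9 are used for reduced bases [9]. Our inner iterations are not new. They are the lazy cubic steps of [11, 12] and the accelerated lazy steps of Chen et al. [5], which build on [8, 15]. We reprove their descent property in the form we need. To our knowledge, the outer method and the bounds in the third column are new.

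**Organization of the paper.** Section 2 shows how to recover a matrix that lies near a known subspace. Section 3 states the method and its complexity, with proofs in Subsection 3.1. Section 4 gives the lower bound, and Section 5 concludes.

## 2 Preliminary

Let $\mathbb S^n$ be the space of symmetric matrices with the trace inner product. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Eigenvalues are listed in decreasing order, and $\lambda_i:=0$ for indices beyond the size of the matrix. The letter $C$ and the symbols $O(\cdot)$ and $\Omega(\cdot)$ involve only absolute constants.

**Definition 1.** A point $x\in Q$ is *$\varepsilon$-critical* if $\|\nabla f(x)+\psi'(x)\|\le\varepsilon$ for some $\psi'(x)\in\partial\psi(x)$.

Replacing $F$ by $\sqrt L\,\varepsilon^{-3/2}F(\sqrt{\varepsilon/L}\,\cdot)$ reduces the problem to $L=\varepsilon=1$ and $F(x_0)-F^\star\le N$. It divides all Hessians, and hence $\omega$, by $\sqrt{L\varepsilon}$. **All algorithms and proofs below use this scaling.** Then (A1) gives [18, Lemma 1]

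$$\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\le\tfrac12\|s\|^2,\tag{2}$$

$$\left|f(x+s)-f(x)-\langle\nabla f(x),s\rangle-\tfrac12\langle\nabla^2f(x)s,s\rangle\right|\le\tfrac16\|s\|^3.\tag{3}$$

Consequently, for $h>0$,

$$\left\|\frac{\nabla f(x+hv)-\nabla f(x)}h-\nabla^2f(x)v\right\|\le\frac h2\|v\|^2,\tag{4}$$

$$\left|\frac{f(x+hu+hv)-f(x+hu)-f(x+hv)+f(x)}{h^2}-u^\top\nabla^2f(x)v\right|\le\frac h3(\|u\|+\|v\|)^3.\tag{5}$$

Also, central differences give $\nabla f(x)$ with error at most $\sqrt n\,h^2/6$. Thus any prescribed accuracy costs $2n$ values for a gradient, and $n+1$ gradients or $O(n^2)$ values for a symmetric Hessian approximation.

**Definition 2.** Let $\mathcal E\subset\mathbb S^n$ be a subspace with orthonormal basis $A_1,\dots,A_d$, and let $S_{\mathcal E}:=\sum_iA_i^2$.

- $\kappa(\mathcal E)$ is the least integer $k\ge1$ such that $A\mapsto AV$ is injective on $\mathcal E$ for some $V\in\mathbb R^{n\times k}$.
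- $p(\mathcal E)$ is the least integer $p\ge1$ such that $\lambda_{p+1}(S_{\mathcal E})\le p$.

The number $v^\top S_{\mathcal E}v$ is the squared Hilbert–Schmidt norm of the map $A\mapsto Av$ on $\mathcal E$. Hence $S_{\mathcal E}$ does not depend on the basis, and $S_{\mathcal E}$, $\kappa$ and $p$ are all monotone in $\mathcal E$. Since $\operatorname{tr}S_{\mathcal E}=d$, we have $\lambda_{m+1}(S_{\mathcal E})\le d/(m+1)$.

Injectivity of $A\mapsto AV$ means that some minor, a polynomial in $V$, is nonzero. Appending Gaussian columns to $V$ until the map is injective therefore takes exactly $\kappa(\mathcal E)$ columns, almost surely. No deterministic procedure, even an adaptive one, identifies every member of a nonzero $\mathcal E$ with fewer products. To see this, run it on the zero matrix.

**Lemma 1.** *If $\dim\mathcal E=d\ge1$, then $\kappa(\mathcal E)(\kappa(\mathcal E)+1)/2\le d$.*

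*Proof.* Let $r:=\max_v\dim(\mathcal Ev)\ge1$. A generic $v$ attains this maximum and satisfies $\mathcal Ev\not\subset v^\perp$. Fix such a $v$, and let $\mathcal E':=\{A\in\mathcal E:Av=0\}$, which has dimension $d-r$.

We use a standard maximal-rank argument (cf. [4]). Take $A\in\mathcal E'$, $w\in\mathbb R^n$, and a basis $E_1v,\dots,E_rv$ of $\mathcal Ev$ with $E_i\in\mathcal E$. If $Aw\notin\mathcal Ev$, then the vectors $E_i(v+tw)$ and $A(v+tw)=tAw$ are independent for small $t\ne0$. This contradicts the definition of $r$. By symmetry of $A$, we also have $Aw\perp v$.

Thus all matrices in $\mathcal E'$ map into $\mathcal Ev\cap v^\perp$, which has dimension $r-1$. Repeat the construction on $\mathcal E'$ until the zero space is reached. This gives $k$ vectors that separate $\mathcal E$, and integers $r_1>\dots>r_k\ge1$ with sum $d$. Hence $k(k+1)/2\le d$. □

Equality holds for $\mathcal E=\mathbb S^n$. The next lemma is a stable counterpart of Lemma 1, for matrices that need not belong to the subspace.

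**Lemma 2.** *Let $\mathcal D\subset\mathbb S^n$ have dimension $d\ge1$, and let $\ell:=1+\lfloor\log_2d\rfloor$. There are three randomized procedures that, for every $X\in\mathbb S^n$, return $Y\in\mathcal D$ with*

$$\mathbb E\|Y-X\|_F^2\le2\operatorname{dist}(X,\mathcal D)^2.\tag{6}$$

*They use, respectively:*

*(a) $O(\sqrt d)$ products $Xv$;*

*(b) $O(\ell^2p(\mathcal D))$ products $Xv$;*

*(c) $O(d)$ numbers $u^\top Xv$.*

*In each case, $Y$ is a linear function of the measurements. This function and the vectors are chosen before any measurement is made.*

*Proof.* Let $\mathcal E$ be a subspace with orthonormal basis $\{A_i\}$. Call a random symmetric bilinear form $\langle\cdot,\cdot\rangle_*$ on $\mathbb S^n$ a *$\beta$-sketch* for $\mathcal E$ if

$$\mathbb E\sum_i\big(\langle A_i,Z\rangle_*-\langle A_i,Z\rangle\big)^2\le\beta\|Z\|_F^2\qquad\text{for all }Z\in\mathbb S^n.\tag{7}$$

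The sum does not depend on the basis. Below, $u_l$ and $v_l$ are independent standard Gaussian vectors.

*Sketches from products.* Let $W$ be the projector onto the $\min\{m,n\}$ leading eigenvectors of $S_{\mathcal E}$. Put $\Pi:=I-W$ and $\tilde Z:=\Pi Z\Pi$, and define

$$\langle A,Z\rangle_*:=\langle A,Z\rangle-\langle\tilde A,\tilde Z\rangle+\frac1m\sum_{l=1}^m\langle\tilde Av_l,\tilde Zv_l\rangle .$$

The first two terms together equal $\langle A,WZ+ZW-WZW\rangle$. Since $Z$ is symmetric, at most $2m$ products with $Z$ determine the form.

The form is unbiased. Moreover, $\operatorname{Var}(v^\top Mv)\le2\|M\|_F^2$ for every matrix $M$, and $\sum_i\tilde A_i^2\preceq\Pi S_{\mathcal E}\Pi$. So the left side of (7) is at most

$$\frac2m\sum_i\|\tilde A_i\tilde Z\|_F^2\le\frac{2\lambda_{m+1}(S_{\mathcal E})}m\|Z\|_F^2\le\frac{2\dim\mathcal E}{m^2}\|Z\|_F^2.\tag{8}$$

*Sketches from numbers.* Define $\langle A,Z\rangle_*:=\frac1m\sum_{l=1}^m(u_l^\top Av_l)(u_l^\top Zv_l)$. This form is also unbiased. We have $\mathbb E(u^\top Av)^4=3\,\mathbb E\|Av\|^4\le9\|A\|_F^4$. By the Cauchy–Schwarz inequality, (7) holds with $\beta=9\dim\mathcal E/m$.

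*The recursion.* Fix numbers $\beta_s>0$ with $\sum_s\beta_s\le1/16$, and start from $\mathcal E_0:=\mathcal D$ and $Y_0:=0$. While $d_s:=\dim\mathcal E_s>0$, draw a $\beta_s$-sketch for $\mathcal E_s$ and form its symmetric Gram matrix $\Gamma:=(\langle A_i,A_l\rangle_*)_{i,l}$.

By (7), $\mathbb E\|\Gamma-I\|_F^2\le\beta_sd_s$. Redraw until $\|\Gamma-I\|_F^2\le2\beta_sd_s$. Each draw succeeds with probability at least $1/2$, and the test does not involve $X$.

Now choose the basis $\{A_i\}$ so that $\Gamma=\operatorname{diag}(\gamma_i)$, and set

$$\mathcal E_{s+1}:=\operatorname{span}\{A_i:\gamma_i<1/2\},\qquad Y_{s+1}:=Y_s+\sum_{\gamma_i\ge1/2}\gamma_i^{-1}\langle A_i,X-Y_s\rangle_*\,A_i .$$

Then $d_{s+1}\le4\|\Gamma-I\|_F^2\le8\beta_sd_s$.

Write $X-Y_s=\sum_ic_iA_i+R_s$ with $R_s\perp\mathcal E_s$, and let $\xi_i:=\langle A_i,R_s\rangle_*$. Since $\langle A_i,X-Y_s\rangle_*=\gamma_ic_i+\xi_i$, we get

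$$R_{s+1}=R_s-\sum_{\gamma_i\ge1/2}\gamma_i^{-1}\xi_iA_i,\qquad\|R_{s+1}\|_F^2\le\|R_s\|_F^2+4\sum_i\xi_i^2 .$$

The matrix $R_s$ is determined by the earlier stages, and redrawing at most doubles the expectation in (7). Hence $\mathbb E\|R_{s+1}\|_F^2\le(1+8\beta_s)\,\mathbb E\|R_s\|_F^2$. When $\mathcal E_s=\{0\}$, return $Y:=Y_s$, so that $R_s=X-Y$. Since $\|R_0\|_F=\operatorname{dist}(X,\mathcal D)$ and $\prod_s(1+8\beta_s)\le e^{1/2}<2$, inequality (6) follows.

*The counts.* For (a) and (c), take $\beta_s:=2^{-5-s}$. Then $d_s\le4^{-s}d$, so there are at most $\ell$ stages. At stage $s$, it suffices to take $m=\lceil8\sqrt{2^{-s}d}\,\rceil$ in (a) and $m=\lceil288\cdot2^{-s}d\rceil$ in (c). These sum to $O(\sqrt d)$ and $O(d)$.

For (b), take $\beta_s:=1/(16\ell)$ for $s<\ell$. Then $d_{s+1}\le d_s/2$, so $d_\ell=0$. By (8) and $S_{\mathcal E_s}\preceq S_{\mathcal D}$, the choice $m=32\ell\,p(\mathcal D)$ suffices at every stage. □

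## 3 Inexact method with adaptive recombination of Hessians

We first describe a block of steps that share one matrix $B$. Below, $g(z)$ is a vector with $\|g(z)-\nabla f(z)\|\le\zeta:=10^{-2}$. It is the exact gradient when that is available, and a central difference otherwise.

> **Block$(x,B,k)$ for $\psi=0$.** Set $T:=\lceil k^{1/3}\rceil$, $D:=1/(16T)$, $\delta:=2T^2$, $w_0:=x$ and $s_0:=v_0:=0$. For $t=1,\dots,T^3$, let $z_t:=w_{t-1}+s_{t-1}/2$ and compute
> $$s_t\in\arg\min_{\|s\|\le D}\ \langle g(z_t),s\rangle+\tfrac14\langle B(s-s_{t-1}),s-s_{t-1}\rangle+\delta\|s-v_{t-1}\|^2 .$$
> Set $y_t:=w_{t-1}+s_t/2$ and $w_t:=w_{t-1}+s_t$. Let $v_t$ be the projection of $v_{t-1}-g(y_t)/(2\delta)$ onto the ball $\{\|v\|\le D\}$.
>
> Split the steps into $T^2$ consecutive groups of $T$. After each group, let $\bar y$ be the mean of its points $y_t$, and **stop** at $\bar y$ if $\|g(\bar y)\|\le0.99$. If this never happens, return $w_{T^3}$.

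> **Block$(x,B,k)$ for $\psi\neq0$.** Set $y_0:=x$ and $\sigma:=200k$. For $t=0,\dots,k-1$, let
> $$M_t(s):=\langle g(y_t),s\rangle+\tfrac12\langle Bs,s\rangle+\tfrac\sigma6\|s\|^3 .$$
> Find $y_{t+1}=y_t+s_t$ and $\psi'_{t+1}\in\partial\psi(y_{t+1})$ such that
> $$M_t(s_t)+\psi(y_{t+1})\le\psi(y_t),\qquad\|\nabla M_t(s_t)+\psi'_{t+1}\|\le\tfrac\sigma2\|s_t\|^2 .$$
> **Stop** at $y_{t+1}$ if $\|g(y_{t+1})+\psi'_{t+1}\|\le0.99$. If this never happens, return $y_k$.

A global minimizer of $M_t(s)+\psi(y_t+s)$ satisfies both conditions on $s_t$. Each block uses $O(k)$ vectors $g(\cdot)$. A stop ends the whole algorithm, at a point that is $1$-critical whatever $B$ is. A returned point $y$ is called *acceptable* if

$$F(x)-F(y)\ge\frac{k^{1-\alpha}+\|y-x\|}{200}.\tag{9}$$

> **Algorithm 1.** Adaptive recombination of past Hessians
>
> **Step 0.** Compute $H_0\in\mathbb S^n$ with $\|H_0-\nabla^2f(x_0)\|_F\le10^{-2}$. Set $\tau:=0$ and $j:=0$. The memory $X_1,\dots,X_j$ is empty.
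>
> **Step 1.** From the memory, form a subspace $\mathcal D\subset\mathbb S^n$ and an integer $k\in[1,n]$. Compute an estimate $Y\in\mathcal D$ of $X:=\nabla^2f(x_\tau)-H_0$.
>
> **Step 2.** Run Block$(x_\tau,H_0+Y,k)$. If it returns an acceptable $y$, set $x_{\tau+1}:=y$ and go to Step 5.
>
> **Step 3.** With probability $1-k/n$, set $x_{\tau+1}:=x_\tau$ and go to Step 5.
>
> **Step 4.** Compute $H\in\mathbb S^n$ with $\|H-\nabla^2f(x_\tau)\|_F\le10^{-2}/(j+1)$. If $\operatorname{dist}(H-H_0,\mathcal D)>\vartheta$, set $j:=j+1$ and store $X_j:=H-H_0$. Run Block$(x_\tau,H,n)$ and let $x_{\tau+1}$ be the returned point.
>
> **Step 5.** Set $\tau:=\tau+1$ and go to Step 1.

Step 1 and the threshold $\vartheta$ depend on the oracle. Write $d:=\dim\mathcal D$. If $d=0$, take $k:=1$ and $Y:=0$. Otherwise use one of three implementations.

- **Hessian-free (HF).** Take $\vartheta:=1/4$. Let $\mathcal D$ be spanned by the eigenvectors with eigenvalue greater than $1/64$ of the operator $G:Z\mapsto\sum_{i\le j}\langle X_i,Z\rangle X_i$ on $\mathbb S^n$. Take $k:=\min\{\lceil\sqrt d\,\rceil,\ \ell^2p(\mathcal D)\}$. Obtain $Y$ from Lemma 2(a) or (b), according to which term is smaller, using the differences (4).
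- **Derivative-free (DF).** Use the same $\vartheta$ and $\mathcal D$, and take $k:=\lceil d/n\rceil$. Obtain $Y$ from Lemma 2(c), using the differences (5).
- **Exact Hessian–vector products (HV).** Compute $H_0$ and $H$ exactly. Take $\vartheta:=0$, $\mathcal D:=\operatorname{span}\{X_1,\dots,X_j\}$ and $k:=\kappa(\mathcal D)$. Choose $V\in\mathbb R^{n\times k}$ for which $A\mapsto AV$ is injective on $\mathcal D$, and let $Y\in\mathcal D$ minimize $\|YV-XV\|_F$.

In (HF) and (DF), choose $h$ so that the differencing errors change $Y$ by at most $1/3$ in the Frobenius norm. Such an $h$ can be computed from (4) or (5), because the linear map in Lemma 2 is known in advance.

**Remark 1.** (i) The integer $k$ plays the role of the reuse parameter $m_\tau$ of [12]. It is proportional to the current price of refreshing the Hessian from the memory.

(ii) A failed block may be due to an unlucky sketch or to an incomplete memory. Step 3 makes it unnecessary to tell these apart. It balances the expected cost of full Hessians against the cost of failed blocks.

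(iii) Unlike the method of [12], Algorithm 1 uses $L$ and $\varepsilon$, through the scaling. We count evaluations only. The memory takes $O(n^2j)$ storage, and the work of solving subproblems is not charged.

**Theorem 3.** *Suppose that (A1) and (A2) hold. Then each implementation of Algorithm 1 stops almost surely at an $\varepsilon$-critical point. The expected number of evaluations is $O(n+n^\alpha N)$ for (HF) and (HV), and $O(n^2+n^{1+\alpha}N)$ for (DF).*

*Suppose also that (A3) holds. There is an absolute constant $c>0$ for which the following statements are true.*

*(a) If $\omega\le c\sqrt{L\varepsilon/\Lambda}$, the expected number of function and gradient evaluations of (HF) is*

$$O\big(nq\Lambda+\bar k^{\,\alpha}N\big),\qquad\bar k:=\min\left\{\sqrt q,\ \Big(p(\mathcal L)+\omega\sqrt{\tfrac{q\Lambda}{L\varepsilon}}\Big)\log^2(2q)\right\}.$$

*(b) If $\omega\le c\sqrt{L\varepsilon/\Lambda}$, the expected number of function evaluations of (DF) is*

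$$O\big(n^2q\Lambda+n(1+q/n)^\alpha N\big).$$

*(c) If $\omega=0$, then (HV) forms at most $q+1$ full Hessians. Its expected number of function values, gradients and Hessian–vector products is*

$$O\big(nq+\kappa(\mathcal L)^\alpha N\big),\qquad\kappa(\mathcal L)\le\sqrt{2q}.$$

The next two corollaries apply the theorem to standard structures. In both, the matrices and the component functions are unknown to the algorithm, and the component functions are twice continuously differentiable.

**Corollary 4.** *Suppose that (A1) and (A2) hold for*

$$f(x)=\tfrac12\langle Ax,x\rangle+\sum_{i=1}^Mf_i(U_ix),\qquad A\in\mathbb S^n,\quad U_i\in\mathbb R^{s\times n}.$$

*Then Theorem 3 applies with $q=Ms(s+1)/2$ and $\omega=0$. If $s$ and $M/n$ are bounded by absolute constants, then (HF) needs $O(n^2\Lambda+n^{\alpha/2}N)$ evaluations and (DF) needs $O(n^3\Lambda+nN)$, in expectation.*

**Corollary 5.** *Suppose that (A1) and (A2) hold for $f(x)=\frac12\langle Ax,x\rangle+\phi(Ux)$, where $A\in\mathbb S^n$ and $U$ is invertible. Suppose that $\nabla^2\phi$ has a fixed sparsity pattern with at most $s$ entries per row. Then (HV) needs $O(n^2s+s^\alpha N)$ evaluations in expectation. If $U$ is orthogonal, then (HF) needs $O\big(n^2s\Lambda+(s\log^2(2n))^\alpha N\big)$ in expectation.*

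**Remark 2.** In Corollary 4, the coefficient of $N$ for gradients falls from $n^{1/3}$ in [5] to $n^{1/6}$ when $\psi=0$. For general $\psi$, it falls from $n^{1/2}$ in [11, 12] to $n^{1/4}$. For function values it falls from $n^{4/3}$ or $n^{3/2}$ to $n$, which is the price of the finite-difference gradients alone. In Corollary 5 with bounded $s$, the leading term of (HV) is $O(N)$, the iteration bound of cubic regularization with a fresh Hessian at every step.

### 3.1 Proofs of Theorem 3 and Corollaries 4 and 5

We begin with the descent property of a block.

**Proposition 6.** *If $\|B-\nabla^2f(x)\|\le1$, then Block$(x,B,k)$ either stops or returns an acceptable point.*

*Proof.* Assume that the block does not stop.

*Case $\psi\ne0$.* Let $r_t:=\|s_t\|$, $u:=(\frac1k\sum_tr_t^3)^{1/3}$ and $w:=\sqrt k\,u$. By Hölder's inequality, $\sum_tr_t\le ku$ and $\sum_tr_t^2\le ku^2$. Hence $\|B-\nabla^2f(y_t)\|\le1+ku$ for every $t$. By (2), (3) and the conditions on $s_t$,

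$$F(y_t)-F(y_{t+1})\ge\frac{\sigma-1}6r_t^3-\frac{1+ku}2r_t^2-\zeta r_t,\tag{10}$$

$$0.98\le\|\nabla f(y_{t+1})+\psi'_{t+1}\|\le\zeta+(1+ku)r_t+\left(\sigma+\tfrac12\right)r_t^2.\tag{11}$$

Averaging (11) over $t$ gives $0.97\le w+201.5\,w^2$, so $w\ge1/15$. Summing (10) then gives

$$F(x)-F(y_k)\ge ku\left(32w^2-\frac w2-\zeta\right)\ge\frac{ku}{11}.$$

Finally, $ku\ge\|y_k-x\|$ and $ku\ge\sqrt k/15$. Thus $16ku\ge\sqrt k+\|y_k-x\|$, and (9) follows.

*Case $\psi=0$.* The points $w_t,y_t,z_t$ lie within distance $T^3D=T^2/16$ of $x$. On this ball, $\|B-\nabla^2f(\cdot)\|\le\delta$. Put $g_t:=g(y_t)$ and $\hat g_t:=g(z_t)+B(y_t-z_t)$. Since $y_t-z_t=(s_t-s_{t-1})/2$, we have $\|g_t-\hat g_t\|\le2\zeta+\frac\delta2\|s_t-s_{t-1}\|$. Therefore

$$\frac1{2\delta}\|g_t-\hat g_t\|^2\le\frac{4\zeta^2}\delta+\frac\delta2\left(\|s_t-v_{t-1}\|^2+\|s_{t-1}-v_{t-1}\|^2\right).\tag{12}$$

Let $\|u\|\le D$. The first-order optimality conditions for $v_t$ and $s_t$, and Young's inequality, give

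$$\begin{aligned}
\langle g_t,v_t-u\rangle&\le\delta\left(\|u-v_{t-1}\|^2-\|u-v_t\|^2-\|v_t-v_{t-1}\|^2\right),\\
\langle\hat g_t,s_t-v_t\rangle&\le\delta\left(\|v_t-v_{t-1}\|^2-\|s_t-v_t\|^2-\|s_t-v_{t-1}\|^2\right),\\
\langle g_t-\hat g_t,s_t-v_t\rangle&\le\tfrac1{2\delta}\|g_t-\hat g_t\|^2+\tfrac\delta2\|s_t-v_t\|^2 .
\end{aligned}$$

Adding these and using (12), we obtain

$$\langle g_t,s_t-u\rangle\le\delta\left(\|u-v_{t-1}\|^2-\|u-v_t\|^2\right)+\frac\delta2\left(\|s_{t-1}-v_{t-1}\|^2-\|s_t-v_t\|^2\right)+\frac{4\zeta^2}\delta.\tag{13}$$

Consider one group, and let $\bar g$ be the mean of its vectors $g_t$. Its points $y_t$ are within $TD=1/16$ of $\bar y$. Averaging (2) at $\bar y$ gives $\|\bar g-\nabla f(\bar y)\|\le\zeta+1/512$. Since $\|\nabla f(\bar y)\|\ge0.98$, we get $\|\bar g\|\ge0.968$. Choose $u:=-D\bar g/\|\bar g\|$ in this group, so that the sum of $\langle g_t,u\rangle$ over the group is at most $-0.968/16$.

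Now sum (13) over all steps. The first term contributes at most $4\delta D^2=1/32$ per group. The second telescopes to a nonpositive number. Hence

$$\sum_t\langle g_t,s_t\rangle\le T^2\left(-\frac{0.968}{16}+\frac1{32}+2\zeta^2\right).$$

Applying (3) twice at the midpoint $y_t$ gives $f(w_t)-f(w_{t-1})\le\langle g_t,s_t\rangle+\zeta D+D^3/24$. Summation yields $f(x)-f(w_{T^3})\ge T^2/40$. Since $k^{2/3}\le T^2$ and $\|w_{T^3}-x\|\le T^2/16$, inequality (9) holds. □

By Proposition 6, every point returned in Step 4 is acceptable. So every move of $x_\tau$ satisfies (9), and (A2) gives the following.

**Lemma 7.** *In every run, $F(x_\tau)\le F(x_0)$ and $\|x_\tau-x_0\|\le200N$ for all $\tau$. The sum of $k^{1-\alpha}$ over all blocks that return an acceptable point is at most $200N$. In particular, Step 4 is executed at most $1+200N/n^{1-\alpha}$ times.*

Next we bound the total cost. One *unit* is one evaluation in (HF) and (HV), and $n$ function values in (DF). By Lemma 2, Steps 1 and 2 cost $O(k)$ units. Steps 0 and 4 cost $O(n)$ units.

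**Proposition 8.** *The expected cost of Algorithm 1 is $O(n+n^\alpha N)$ units. If $j\le J$ and $k\le K$ throughout almost every run, it is also $O(n(J+1)+K^\alpha N)$ units.*

*Proof.* Call iteration $\tau$ *covered* if $\operatorname{dist}(X,\mathcal D)\le1/3$ in (HF) and (DF), or if $X\in\mathcal D$ in (HV). This property and the value $k_\tau$ of $k$ are determined by the history $\mathcal F_\tau$ before the iteration. Two facts hold.

1. In a covered iteration, $\|Y-X\|\le1$ with conditional probability at least $1/2$. In (HV) we have $Y=X$. In the other cases, (6) and Markov's inequality give an error of at most $2/3$ with probability at least $1/2$, and differencing adds at most $1/3$.
2. If Step 4 is executed in an uncovered iteration, a matrix is stored. In (HV) this is immediate. In the other cases, it follows from $1/3-10^{-2}>1/4$.

Let $a_\tau$ indicate that the block in Step 2 stops or returns an acceptable point, and let $b_\tau$ indicate that it fails to do so. Let $e_\tau$ indicate that Step 4 is executed. All three are zero after termination. The total cost is at most

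$$C\Big(n+\sum_\tau k_\tau a_\tau+\sum_\tau k_\tau b_\tau+n\sum_\tau e_\tau\Big).$$

Step 3 gives

$$\mathbb E[ne_\tau\mid\mathcal F_\tau]=\mathbb E[k_\tau b_\tau\mid\mathcal F_\tau].\tag{14}$$

By Lemma 7, allowing for one final block that stops,

$$\sum_\tau k_\tau a_\tau\le n+200\,(\max_\tau k_\tau)^\alpha N,\qquad n\sum_\tau e_\tau\le n+200\,n^\alpha N.\tag{15}$$

Together with (14) and $k_\tau\le n$, this proves the first bound.

For the second bound, Fact 1 and Proposition 6 give $\mathbb E[b_\tau\mid\mathcal F_\tau]\le\mathbb E[a_\tau\mid\mathcal F_\tau]$ in covered iterations. Fact 2 shows that the sum of $e_\tau$ over uncovered iterations is at most $J$. Applying (14) to the uncovered iterations, we find

$$\mathbb E\sum_\tau k_\tau b_\tau\le\mathbb E\sum_\tau k_\tau a_\tau+nJ .$$

Now (14) and the first inequality in (15) finish the proof. □

It remains to show that the memory stays small and that its subspace inherits the structure of $\mathcal L$.

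**Lemma 9.** *There is an absolute constant $c>0$ with the following property. If (A3) holds with $\omega\le c/\sqrt\Lambda$, then throughout every run of (HF) or (DF),*

$$d\le2q+4,\qquad j\le Cq\Lambda,\qquad p(\mathcal D)\le C\big(p(\mathcal L)+\omega\sqrt{q\Lambda}\big).$$

*Proof.* We first bound $j$ in terms of $d$. Define

$$\Phi:=\sum_{i\le d}\log\big(64\lambda_i(G)\big).$$

By eigenvalue interlacing, $\Phi$ is the maximum of $\log\det(64\,G_{\mathcal U})$ over subspaces $\mathcal U\subset\mathbb S^n$. Here $G_{\mathcal U}$ is the compression of $G$ to $\mathcal U$, and an empty determinant equals $1$.

Suppose that a matrix $Z$ is stored, and let $\rho:=\operatorname{dist}(Z,\mathcal D)>1/4$. Take $\mathcal U:=\mathcal D+\operatorname{span}\{Z\}$. In an orthonormal basis of $\mathcal U$ that extends one of $\mathcal D$, write $Z=(z,\rho)$. Since $\mathcal D$ is invariant under $G\succeq0$, the compression of the updated operator to $\mathcal U$ dominates

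$$\begin{pmatrix}G_{\mathcal D}+zz^\top&\rho z\\ \rho z^\top&\rho^2\end{pmatrix}.$$

This matrix has determinant $\rho^2\det G_{\mathcal D}$. So each stored matrix increases $\Phi$ by at least $\log(64\rho^2)\ge\log4$.

By Lemma 7 and (A1), we have $j\le1+200N$ and $\|X_i\|_F\le1+200\sqrt n\,N$. Thus, for $j\ge1$,

$$j\log4\le\Phi\le d\log(64\operatorname{tr}G),\qquad\text{and hence}\qquad j\le C_1d\Lambda\tag{16}$$

for an absolute constant $C_1$. The last inequality is trivial for $j=0$.

We next compare $\mathcal D$ with $\mathcal L':=\mathcal L+\operatorname{span}\{A^\star-H_0\}$. Let $P$ be the orthogonal projector onto $\mathcal L'$, let $P^\perp:=I-P$, and let $D_1,\dots,D_d$ be an orthonormal basis of $\mathcal D$. All iterates lie in the initial level set, so (A3) gives $\|P^\perp X_i\|_F\le\omega+10^{-2}/i$. The projector onto $\mathcal D$ is dominated by $64\,G$. Therefore

$$\eta:=\sum_{i\le d}\|P^\perp D_i\|_F^2\le64\sum_{i\le j}\|P^\perp X_i\|_F^2\le128\,j\omega^2+1.\tag{17}$$

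Also, $\sum_i\|PD_i\|_F^2\le\dim\mathcal L'\le q+1$. With (16) and (17), this gives

$$d\le q+1+\eta\le q+2+128\,C_1\Lambda\omega^2d .$$

Take $c:=(256\,C_1)^{-1/2}$. Then $d\le2q+4$. It follows that $j\le Cq\Lambda$ and $\eta\le1+Cq\Lambda\omega^2$.

Finally, let $E:=\sum_i(P^\perp D_i)^2$, which is positive semidefinite with trace $\eta$. The map $P:\mathcal D\to\mathcal L'$ is a contraction. The Hilbert–Schmidt description of $S_{\mathcal L'}$ therefore gives $\sum_i(PD_i)^2\preceq S_{\mathcal L'}\preceq S_{\mathcal L}+I$. Hence

$$S_{\mathcal D}\preceq2S_{\mathcal L}+2I+2E .$$

Put $p:=p(\mathcal L)$ and $t:=\lceil\sqrt\eta\,\rceil$. By Weyl's inequality,

$$\lambda_{p+t+1}(S_{\mathcal D})\le2p+2+\frac{2\eta}{t+1}\le2p+2+2t .$$

Thus $p(\mathcal D)\le2p+2+2t$, which proves the last bound. □

*Proof of Theorem 3.* The first bound in Proposition 8 gives the counts under (A1) and (A2). It also gives almost sure termination, because every iteration costs at least one evaluation. The stopping tests certify the output.

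For (a) and (b), Lemma 9 gives $J=O(q\Lambda)$. It also gives $K=O(\bar k)$ for (HF) and $K=O(1+q/n)$ for (DF). Apply Proposition 8 and undo the scaling.

For (c), every stored matrix is a difference of two Hessians on the level set, so it belongs to $\mathcal L$. The stored matrices are linearly independent. Hence $j\le q$ and $k\le\kappa(\mathcal L)$, and Proposition 8 and Lemma 1 give the count. In a covered iteration $Y=X$, so Step 4 is not reached. Every execution of Step 4 therefore stores a matrix, and at most $q+1$ full Hessians are formed. □

*Proof of Corollary 4.* Take $A^\star:=A$ and $\mathcal L:=\{\sum_iU_i^\top Z_iU_i:\ Z_i\in\mathbb S^s\}$. □

*Proof of Corollary 5.* Let $\mathcal L_0$ be the space of symmetric matrices with the given pattern. Take $A^\star:=A$, $\mathcal L:=U^\top\mathcal L_0U$ and $q:=ns$.

Let $V$ be an $n\times s$ Vandermonde matrix with distinct nodes, so that any $s$ of its rows are independent. If $Z\in\mathcal L_0$ and $ZV=0$, then every row of $Z$ vanishes. Using $U^{-1}V$ for $\mathcal L$ shows that $\kappa(\mathcal L)\le s$.

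The space $\mathcal L_0$ has an orthonormal basis of matrices $e_ie_i^\top$ and $(e_ie_l^\top+e_le_i^\top)/\sqrt2$. Thus $S_{\mathcal L_0}$ is diagonal with entries at most $s$. If $U$ is orthogonal, then $S_{\mathcal L}=U^\top S_{\mathcal L_0}U$, so $p(\mathcal L)\le s$. Apply Theorem 3(c) and (a). □

## 4 Optimality of the exponent

Take $\psi=0$. We show that the term $q^{1/6}N$ cannot be improved, even by a method that knows $\mathcal L$. This section relies on the following result from a recent preprint. Nothing earlier in the paper depends on it.

**Theorem 10** (Wu et al. [20, Theorem 3.1], with a budget of one Hessian). *There are absolute constants $C_0,c_0,T_0>0$ with the following property. Let $T\ge T_0$ and $m\ge C_0\log(2+T)$. Suppose that a randomized algorithm finds a point with $\|\nabla\phi\|\le1$, with probability at least $2/3$, for every $\phi:\mathbb R^m\to\mathbb R$ with $1$-Lipschitz Hessian and $\phi(0)-\inf\phi\le T$. Then its worst-case number of value-and-gradient queries is at least $c_0\min\{m^{1/3}T,\ T^{3/2}\}$.*

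**Corollary 11.** *Let $\psi=0$, $N\ge C$ and $C\log^2N\le q\le\min\{N^3,n(n+1)/2\}$, for a sufficiently large absolute constant $C$. There is a subspace $\mathcal L$ with $\dim\mathcal L\le q$ for which the following holds.*

*Consider the functions satisfying (A1)–(A3) with this $N$, this $\mathcal L$ and $\omega=0$. Any method that uses values and gradients, and almost surely returns an $\varepsilon$-critical point of each such function, needs $\Omega(q^{1/6}N)$ evaluations in expectation on one of them.*

*Proof.* Let $m$ be the largest integer with $m(m+1)/2\le q$. Then $m\le n$ and $\sqrt q/2\le m\le\sqrt{2q}$. Let $\mathcal L$ consist of the symmetric matrices supported on the leading $m\times m$ block.

After translating $x_0$ to the origin, the class contains $f(x):=\phi(x^{(1)},\dots,x^{(m)})$ for every $\phi$ in Theorem 10 with $T=N-1$. Each query to $f$ is simulated by one query to $\phi$, and the gradient norms agree.

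Suppose that a method has expected cost at most $\bar E$ on the class. By Markov's inequality, it succeeds with probability at least $2/3$ when cut off after $3\bar E$ evaluations. Theorem 10 and $q\le N^3$ then give $\bar E=\Omega(q^{1/6}N)$. □

If also $N\ge nq^{5/6}\Lambda$, the additive term in Theorem 3(a) is absorbed. In this range the optimal expected complexity is $\Theta(q^{1/6}N)$, and (HF) attains it without knowing $q$ or $\mathcal L$.

## 5 Conclusion

We showed that a lazy method can learn the affine span of the Hessians while it runs. When the Hessians lie on, or sufficiently near, an unknown affine space of dimension $q$, the number $q$ replaces $n^2$ in the leading term of the gradient complexity. The price is an additive term that is logarithmic in $1/\varepsilon$, and the best known bounds are retained on all other objectives.

The exponent is optimal for smooth problems with a gradient oracle, in the range of Corollary 11. We have not proved matching lower bounds for the composite or derivative-free cases, or for the additive term. The results concern evaluation counts in exact arithmetic, and we report no numerical experiments.

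## References

[1] D. Adil, B. Bullins, A. Sidford, and C. Zhang. Balancing gradient and Hessian queries in non-convex optimization. *arXiv:2510.20786*, 2025.

[2] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, and D. Persson. Query efficient structured matrix learning. *arXiv:2507.19290*, 2025.

[3] A. S. Bandeira, K. Scheinberg, and L. N. Vicente. Computation of sparse low degree interpolating polynomials and their application to derivative-free optimization. *Math. Program.*, 134, 2012.

[4] M. Brešar and P. Šemrl. On locally linearly dependent operators and derivations. *Trans. Amer. Math. Soc.*, 351, 1999.

[5] L. Chen, C. Liu, L. Luo, and J. Zhang. Faster Newton methods for convex and nonconvex optimization in gradient complexity. *arXiv:2501.17488*, revised version, 2026.

[6] J. Chiu and L. Demanet. Matrix probing and its conditioning. *SIAM J. Numer. Anal.*, 50, 2012.

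[7] T. F. Coleman and J. J. Moré. Estimation of sparse Hessian matrices and graph coloring problems. *Math. Program.*, 28, 1984.

[8] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In *ICML*, 2023.

[9] R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 37, 2013.

[10] N. Doikov, E. M. Chayti, and M. Jaggi. Second-order optimization with lazy Hessians. In *ICML*, 2023.

[11] N. Doikov and G. N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. *J. Sci. Comput.*, 103, 2025.

[12] V. G. Filho and M. L. N. Gonçalves. Inexact cubic regularization method with adaptive reuse of Hessian approximations. Preprint, May 2026.

[13] A. Griewank and P. L. Toint. Partitioned variable metric updates for large structured optimization problems. *Numer. Math.*, 39, 1982.

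[14] D. Halikias and A. Townsend. Structured matrix recovery from matrix-vector products. *Numer. Linear Algebra Appl.*, 31, 2024.

[15] R. Jiang, A. Mokhtari, and F. Patitucci. Improved complexity for smooth nonconvex optimization: a two-level online learning approach with quasi-Newton methods. In *STOC*, 2025.

[16] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. In *SOSA*, 2021.

[17] F. Negri, A. Manzoni, and D. Amsallem. Efficient model reduction of parametrized systems by matrix discrete empirical interpolation. *J. Comput. Phys.*, 303, 2015.

[18] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 108, 2006.

[19] M. J. D. Powell and P. L. Toint. On the estimation of sparse Hessian matrices. *SIAM J. Numer. Anal.*, 16, 1979.

[20] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension. *arXiv:2610.22208*, 2026.
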